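# Rectilinear Full Sets: Polynomial-Time Recognition and NP-Hard Candidate Generation

Claude

*Autonomous unpublished manuscript*

Practical exact algorithms for Steiner minimal trees first list candidate full sets and then search for a shortest combination of them. We study the worst-case complexity of the first step. We show that rectilinear full sets can be recognized in polynomial time. Nevertheless, unless P = NP, no polynomial-time algorithm can always list candidates that include the full sets of some rectilinear Steiner minimal tree. For terminals on a grid of polynomial size, the same holds unless NP = RP. In the Euclidean plane, with coordinates written in binary, even recognition is coNP-hard.

## 1. INTRODUCTION

A *Steiner minimal tree* for a set $V$ of $n$ terminals in the plane is a shortest network that connects them. The set $V$ is *full* if every terminal is a leaf in every such tree. Every terminal set has a Steiner minimal tree that splits, at terminals, into trees on full sets. The algorithms of Winter [21] and of Salowe and Warme [18], and their successors [20], therefore have two steps. Step 1 lists candidate full sets, and Step 2 combines them.

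Salowe and Warme had no exact test for fullness, so they compared each candidate with the output of a heuristic. They closed by asking for stronger conditions on candidates. They also asked whether the rectilinear and Euclidean problems differ fundamentally, because their program fell well short of the Euclidean program of Cockayne and Hewgill [3]. We answer both questions in the worst-case sense.

Section 4 shows that no conditions can make rectilinear Step 1 polynomial unless P = NP. The result makes no assumption about the form of the tests, which may inspect the entire input.

Section 5 shows that the heuristic comparison can be replaced by an exact polynomial-time test. More generally, it solves the rectilinear Steiner problem in polynomial time on a class of terminal sets that includes all full sets.

Section 6 shows that the Euclidean problem has no such test unless P = NP, when coordinates are written in binary. Under that assumption, the full sets of the two metrics differ in computational complexity. Section 7 discusses the limits of these results.

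## 2. TERMINOLOGY

Inputs have integer coordinates written in binary. Our constructions use rational coordinates, which can be scaled. The metric is rectilinear until Section 6. We write $|T|$ for the length of a tree $T$, and $L(V)$ for the length of a Steiner minimal tree for $V$.

Splitting a tree at its nonleaf terminals gives its *full components*. A family $\mathcal F$ of subsets of $V$ is *sufficient* if, for some Steiner minimal tree for $V$, the terminal set of each full component is a full set that belongs to $\mathcal F$. The task of Step 1 is to list a sufficient family.

The *grid graph* of $V$ is formed by the horizontal and vertical lines through the terminals. It contains a Steiner minimal tree [11]. We also use the following theorem of Hwang [12], in the form given in [23].

**Theorem 1** (*Hwang*). *Every full set has a Steiner minimal tree of one of two forms.*

1. *A cross on four terminals.*
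2. *Two perpendicular legs that join two terminals, the second leg possibly of length zero, with every other terminal joined to the interior of a leg by a perpendicular segment. These segments meet the first leg at distinct points and alternate sides along it. At most one meets the second leg.*

A Steiner minimal tree is *canonical* if all its full components have these forms. Take a Steiner minimal tree with as many full components as possible. Each component spans a full set, so it can be replaced by a tree from Theorem 1. Thus a canonical tree always exists, and if $V$ is not full, some canonical tree has a nonleaf terminal.

Every maximal segment of a canonical tree contains a terminal. Such a tree therefore lies in the grid graph and has at most $n$ maximal horizontal segments.

## 3. LITERATURE SURVEY

Ganley and Cohoon [8] bounded the number of rectilinear candidates by $1.62^n$, up to a polynomial factor. Fößmeier and Kaufmann [6] lowered the base to $1.38$ and showed that exponentially many sets can pass their conditions. Fuchs, Kern, and Wang [7] lowered it to $1.357$. A lower bound for particular conditions leaves open whether better conditions would give a polynomial list. On uniformly random inputs, Zachariasen [23] observed about $4n$ candidates, and Wulff-Nilsen [22] proved that $O(n\pi^k)$ candidates of size $k$ are expected.

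The rectilinear Steiner problem is NP-hard [9] and can be solved in time $2^{O(\sqrt n\log n)}$ [5]. Polynomial cases include terminals on a bounded number of parallel lines or on certain convex boundaries [1, 16]. Theorem 1 quickly gives the tree of a set that is known to be full, but it does not decide whether a set is full. We know of no earlier polynomial-time test.

Our proofs borrow several ideas. Section 4 starts from the vertex cover reduction of Garey and Johnson [9]. Section 5 uses a spacing property observed in the proof of Corollary 5 of [18], and a dynamic program over rectangles in the style of Arora [2]. Its cuts resemble the logarithmic separators of Kisfaludi-Bak [13] for well-spaced hyperbolic point sets. Section 6 encodes a subset sum in the direction of a large component, as Rubinstein, Thomas, and Wormald [17] did. It builds that component from rapidly shrinking branches, as in [15].

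## 4. INADEQUACY OF POLYNOMIAL-TIME LISTS

**Theorem 2.** *If a polynomial-time algorithm lists a sufficient family for every rectilinear terminal set, then* P = NP. *There is a polynomial $p$ such that, if the algorithm is only required to work on $n$ terminals with coordinates bounded by $p(n)$, then* NP = RP.

We construct an instance in which a single full component spells out the solution of an NP-hard problem. One could then find that solution by reading through the list.

### 4.1. A Connection Problem

Consider a bipartite graph whose two kinds of vertices are called *sites* and *clusters*. A set of sites is *connecting* if, together with all the clusters, it induces a connected subgraph.

Minimum vertex cover is NP-hard for connected plane graphs $G$ of maximum degree 3 [9]. Form $G'$ by inserting four vertices into each edge of $G$. This raises the size of a minimum cover by exactly $2|E(G)|$. On each original edge, choose one of the two outer inserted vertices, and let $A$ be the set of chosen vertices. Then $G'-A$ is a forest.

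We build a plane bipartite graph $B$ as follows.

1. The vertices of $G'$ are sites. Each edge of $G'$ is a cluster, adjacent to its two ends.
2. Each face of $G'$ is a cluster. The two middle vertices on each original edge are adjacent to the faces on both sides. Every other site is adjacent to one face that contains it.
3. For $a\in A$, let $g_a$ be the face adjacent to $a$. Alongside the edge $ag_a$, add clusters $e_a,e'_a$ and sites $b_a,p_a$. Join $a$ to $e_a$, join $b_a$ to $e_a,e'_a,g_a$, and join $p_a$ to $e'_a,g_a$.

Every site has degree at most 4. We call the sites $p_a$ *probes*.

**Lemma 1.** *The smallest connecting sets of $B$ consist of a minimum vertex cover $C$ of $G'$ and one of $b_a,p_a$ for each $a\in A$, where $p_a$ is allowed only if $a\in C$.*

*Proof.* The edge clusters force a vertex cover. The cluster $e'_a$ forces $b_a$ or $p_a$, and $e_a$ forces $b_a$ or $a$. Conversely, a cover contains a middle vertex on every original edge, so it connects all the faces. Every chosen site is adjacent to a face, and every cluster is adjacent to a chosen site. ■

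Give each $a\in A$ a positive integer weight $w(a)$, and give $p_a$ the same weight. Call $w$ *isolating* if there is a unique heaviest set $A^*$ among the sets $C\cap A$, where $C$ ranges over the minimum covers. In that case, a smallest connecting set of greatest probe weight contains $p_a$ exactly when $a\in A^*$.

### 4.2. The Terminal Set

We draw one copy $B_a$ of $B$ for each $a\in A$. Replace every cluster by a tree of maximum degree 3, keeping the graph plane. In the copy $B_a$, remove the probe $p_a$. This leaves two loose edges, from $e'_a$ and from $g_a$, on a common face. Make that face the outer face, and take an orthogonal grid drawing of polynomial size [19]. Place each remaining probe in the interior of a straight segment.

Put the drawings side by side above the $x$-axis. Extend the loose edges disjointly, so that each ends by running vertically down to the axis. Add a segment of the axis that extends beyond all these ends, and call it the *wall*. Add the mirror image of every copy below the axis.

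Let $s$ be the total number of sites, counting the removed probes, and magnify the picture by $10s$. Then put each removed probe back on its loose edge from $e'_a$, at distance 1 from the wall. We may take the wall to run from $(0,0)$ to $(m,0)$, with all loose edges ending at even abscissas.

Let $V_0$ consist of the integer points of the drawing other than the sites. In the unit grid, the components of $V_0$ are the clusters, except that the wall and the clusters attached to it form one component. The copies share only this component, so Lemma 1 applies to each copy separately.

Call a set $S$ of integer points *optimal* if it is a smallest set for which $V_0\cup S$ is connected in the unit grid. By [11], the Steiner minimal trees of $V_0$ in the unit grid are the spanning trees of such sets $V_0\cup S$.

**Lemma 2.** *The points of an optimal set $S$ correspond one-to-one to the sites of a smallest connecting set. Each lies within distance 2 of its site and touches only clusters adjacent to that site. A point that corresponds to a probe is the probe itself.*

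*Proof.* We have $|S|\le s$, and by minimality every component of $S$ touches at least two clusters. Because of the magnification, all the clusters that it touches meet at one nearby site. Replacing each component by that site gives a connecting set. Every connecting set also connects $V_0$, so the components are single points and their sites form a smallest connecting set.

A single point that touches two clusters is a site or a diagonal neighbor of one. At a probe, only the probe itself touches both clusters. ■

We now perturb $V_0$ to obtain $V$, using parameters $\gamma\gg\delta\gg\eta$.

1. For each probe $p$ in each copy, call the adjacent terminal of its cluster $e'$ the *tip*. Add a terminal between the tip and $p$, at distance $w(p)\gamma$ from the tip. Let $q_a$ be the terminal added next to the wall in the upper copy $B_a$.
2. Move every terminal below the axis to the right by $\delta$.
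3. Move the wall terminal $(j,0)$ to $(j+2\delta,(-1)^j\eta)$ if $0<j<m$, and to $(j+2\delta,0)$ if $j$ is $0$ or $m$.

The *fine grid* consists of the integer lines and the lines through $V$, within a box enclosing the picture. Let $N\ge|V|$ be a polynomial bound on its number of edges. We set

$$\gamma=\frac1{10N\max w},\qquad \delta=\frac{\gamma}{10N},\qquad \eta=\frac{\delta}{10N}.$$

The moves in items 2 and 3 total at most $0.3\gamma$. Distinct vertical lines of the fine grid are at least $\delta$ apart.

### 4.3. The Long Full Component

**Lemma 3.** *Let $w$ be isolating. Every Steiner minimal tree $T$ in the grid graph of $V$ has a full component that contains $q_a$ exactly when $a\in A^*$.*

*Proof.* For an optimal set $S'$, let $U(S')$ be the total weight of the probes outside $S'$. A spanning tree of $V_0\cup S'$ passes through the added terminals at the probes in $S'$. Extending it to the others and making the moves gives

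$$|T|\le L(V_0)+\gamma U(S')+0.3\gamma. \tag{1}$$

*Rounding.* Regard $T$ as a subgraph of the fine grid, and round its vertices to the nearest integer points. Each edge becomes a point or a unit edge. Call it *short* or *long* accordingly. Rounding changes the total length by at most $0.4$, so by (1) there are at most $L(V_0)$ long edges.

Their image connects $V_0$. It is therefore a Steiner minimal tree $T_0$ of $V_0$, and no two long edges have the same image. Counting vertices shows that $T_0$ is exactly $T$ with its short edges contracted. Let $V_0\cup S$ be its vertex set.

*The choice of probes.* Suppose that a probe $p$ is not in $S$. By Lemma 2, its tip is a leaf of $T_0$. The short edges there form a subtree attached to the rest of $T$ only on the side away from $p$. Project the part of this subtree beyond the tip onto the perpendicular line through the tip. This saves at least $w(p)\gamma$ and loses only the added terminal.

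Doing this at every such probe and undoing the moves gives

$$L(V_0)\le |T|-\gamma U(S)+0.3\gamma.$$

With (1), this yields $U(S)\le U(S')+0.6$. Since $U$ is an integer, $S$ minimizes it. Thus every copy uses exactly the probes indexed by $A^*$. In particular, the probes next to the wall are used in mirror pairs.

If such a probe $p_a$ is used, then $b_a$ is not, so $e'_a$ touches no other point of $S$. The rest of that copy meets the wall only along the loose edge from $g_a$. Hence $T_0$ contains the whole wall. It also contains *columns* rising from the wall to height 3, one for each loose edge from $g_a$ and one for each used probe next to the wall, together with their mirror images.

*The columns are straight.* Let $Z$ be the part of $T$ in the strip $|y|\le\eta$. It contracts to the wall, so it is connected. Consider an upper column at abscissa $x_0$, and let $P$ be the corresponding part of $T$ with $\eta<y<3$. It is connected and meets the rest of $T$ only at its two ends. It contains the terminal $(x_0,2)$, and all its terminals have abscissa $x_0$.

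If $P$ leaves the line $x=x_0$, its length is at least $3-\eta+\delta$. We could then replace it by the segment from $(x_0,3)$ to $(x_0,-\eta)$, which meets $Z$ and is shorter. So the column is straight and enters the strip at $(x_0,\eta)$. Likewise, its mirror image enters at $(x_0+\delta,-\eta)$.

*The strip.* The tree $Z$ is a shortest network joining the wall terminals and these entry points. List them from left to right as $z_0,\dots,z_{k+1}$. The first and last are on the axis. The others have heights $\sigma_j\eta$ with alternating signs $\sigma_j$, because each $x_0$ is even and the columns come in pairs.

The *comb* consisting of $z_0z_{k+1}$ and $k$ vertical segments has vertical length $k\eta<\delta$. Therefore $Z$ has exactly one horizontal edge over each gap of the fine grid between $z_0$ and $z_{k+1}$. Let $\lambda_j$ be the height of the edge just to the right of $z_j$. The part of $Z$ between the edges that define $\lambda_{j-1}$ and $\lambda_j$ is connected and contains $z_j$. Its vertical length is thus at least

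$$\eta-\tfrac12\sigma_j(\lambda_{j-1}+\lambda_j)+\tfrac12|\lambda_j-\lambda_{j-1}|.$$

The two end parts contribute at least $|\lambda_0|$ and $|\lambda_k|$. The middle terms telescope, so the vertical length of $Z$ is at least

$$k\eta+\tfrac12\Bigl(|\lambda_0|+\sum_{j=1}^k|\lambda_j-\lambda_{j-1}|+|\lambda_k|\Bigr).$$

It follows that every $\lambda_j$ is zero and that $Z$ is the comb. All wall terminals are then leaves. The full component containing them ends at the first terminal of each column, so it contains $q_a$ exactly when $a\in A^*$. ■

*Proof of Theorem 2.* Use distinct powers of 2 as weights. These are isolating, and $V$ has polynomial encoding length. Let $\mathcal F$ be a sufficient family. The trees on its full sets can be taken in the grid graph, so the terminal set of the component in Lemma 3 belongs to $\mathcal F$.

For each $F\in\mathcal F$, find a smallest cover $C$ of $G'$ with $C\cap A=\{a:q_a\in F\}$. This takes polynomial time, because $G'-A$ is a forest. The best of these covers is a minimum cover.

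For the second claim, choose the weights independently and uniformly from $\{1,\dots,2|A|\}$. They are isolating with probability at least $1/2$ [14]. After scaling by $1/\eta$, all coordinates are polynomially bounded integers. The procedure only returns valid covers, so its error is one-sided. ■

## 5. THE RECOGNITION ALGORITHM

Call $V$ *spaced* if, apart from at most three *exempt* terminals, any two terminals $(x,y)$ and $(x',y')$ on the same side of the $x$-axis satisfy

$$|x-x'|>\min(|y|,|y'|).$$

**Theorem 3.** *A rectilinear Steiner minimal tree for a spaced set can be found in polynomial time. Whether an arbitrary terminal set is a rectilinear full set can be decided in polynomial time.*

We assume that $n$ exceeds a suitable constant, since smaller cases can be settled by enumeration.

### 5.1. Spaced Sets

**Lemma 4.** *A full set is spaced when a suitable line of its grid graph is taken as the $x$-axis.*

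*Proof.* Put the first leg of the tree from Theorem 1 on the axis. Exempt the two terminals joined by the legs, and any terminal attached to the second leg. Suppose that two other terminals $a=(x,y)$ and $b=(x',y')$ have $0<y\le y'$ and $|x-x'|\le y$.

Join $a$ horizontally to the segment of $b$, and delete that segment below height $y$. The result is connected and no longer, and $a$ is not a leaf. This contradicts fullness. The other side is symmetric. ■

Now let $V$ be spaced, and let $T$ be a canonical tree. We use two simple bounds.

**(A)** A rectangle of width $W$ at distance at least $y>0$ from the axis contains at most $W/y+4$ terminals.

**(B)** If a $W\times H$ rectangle contains $k$ terminals, then $T$ has length at most $2W+2H+kH$ in it. Otherwise we could replace that part of $T$ by the boundary and $k$ vertical segments.

These bounds alone give cuts that cross $T$ only $O(\log n)$ times. Each crossing has up to $n$ possible positions, which would lead to time $n^{O(\log n)}$. The next lemma is what reduces this to a polynomial.

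**Lemma 5.** *If $T$ contains horizontal segments at heights $0\le y_1<y_2$ over a common interval $J$, then $J$ has length at most $15y_2$. The symmetric statement holds below the axis.*

*Proof.* Let $s_1$ and $s_2$ be the two segments, restricted to $J$. Let $o$ be the point where the path in $T$ from $s_1$ reaches $s_2$. Call the terminals and branch points in the interior of $s_2$ *nodes*.

An open piece of $s_2$ containing neither $o$ nor a node has length at most $y_2$. Indeed, we may delete it and join its far end vertically to $s_1$.

For a node $v$, define a terminal $t(v)$ as follows. If $v$ is a terminal, let $t(v)=v$. Otherwise, Theorem 1 gives a vertical edge from $v$ to a terminal. Let $t(v)$ be that terminal, taking the upper one in a cross. Let $h(v)$ be the smaller of $y_2$ and the height of $t(v)$. If $v\ne o$, the vertical edge cannot reach $s_1$, so $h(v)>y_1$.

Mark $o$ and the nodes whose terminals are exempt. Let $u,v$ be consecutive unmarked nodes on one side of $o$, with $u$ nearer to $o$. We may delete the edge $uv$ and join the point at height $h(v)$ on or below $v$ to $s_1$. Together with spacing, this gives

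$$\min(h(u),h(v))<|uv|\le h(v).$$

Hence $h(u)<y_2$, so $u$ is a Steiner point whose only vertical edge points down.

Three consecutive unmarked nodes on one side of $o$ would therefore give two adjacent Steiner points with segments on the same side, contrary to Theorem 1. The marked points divide $s_2$ into at most five parts. Each has at most two nodes in its interior, and so has length at most $3y_2$. ■

### 5.2. Cheap Cuts

A *cut* is a horizontal or vertical segment at a noninteger coordinate.

The *exponent* of a height $y\ne0$ is $\lfloor\log_2|y|\rfloor$. The terminals on one side of the axis with a given exponent form a *layer*. Order each layer by abscissa, breaking ties arbitrarily. Relative to a vertical cut, number the terminals of each layer $1,2,\dots$ outward from the cut in both directions. The *rank* of a grid edge that crosses the cut at height $y\neq0$ is the least number of a terminal at that height.

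Fix a large constant $K$. A set of grid edges crossing a vertical cut is *cheap* if, after at most $K$ edges are discarded,

- their exponents lie in an interval of length $K\log_2 n$, and
- the sum of $1+\log_2(\text{rank})$ over the edges is at most $K\log_2 n$.

A set crossing a horizontal cut is *cheap* if it has at most $K$ edges.

Cheap sets have $O(\log n)$ edges, and their subsets are cheap. Each can be described in $O(\log n)$ bits. We name the discarded edges and one terminal with the first exponent. We then list the other edges in order of exponent, giving the change of exponent in unary, two bits for the sides, and the rank in a self-delimiting binary code. Thus the cheap sets of any cut can be listed in polynomial time.

**Lemma 6.** *Let $I$ be an interval of length $W$. For some noninteger $c$ in its middle third, the edges of $T$ crossing $\{c\}\times[-3W/2,3W/2]$ form a cheap set.*

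*Proof.* Choose $c$ uniformly in the middle third. For $0<y\le3W/2$, bounds (A) and (B) show that $T$ has length $O(W)$ in $I\times[y,2y]$, and likewise below the axis. So the expected number of crossings at distance at least $W/n^2$ from the axis is $O(\log n)$.

Also, the cut meets a maximal horizontal segment of length at most $30W/n^2$ with probability at most $90/n$. Fix a noninteger $c$ that avoids these segments and has $O(\log n)$ crossings of the first kind. By symmetry, we consider only heights $y\ge0$.

A maximal segment crossing at height less than $W/n^2$ extends more than $15W/n^2$ to the left or right of the cut. By Lemma 5, at most one does so in each direction. Discard these crossings.

Consider any other crossing, at height $y$. Suppose that its maximal segment extends a distance $\ell$ to the left and $r$ to the right. The segment contains a terminal, so (A) bounds the rank by $O(1+\ell/y+r/y)$.

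List the crossings with $r>15y$ in order of height, $y_1<\dots<y_k$. Lemma 5 gives $\min(r_j,r_{j+1})\le15y_{j+1}$. Since $r_{j+1}>15y_{j+1}$, we have $r_j\le15y_{j+1}$. Therefore

$$\sum_{j<k}\log_2\frac{r_j}{y_j}\le k\log_2 15+\log_2\frac{y_k}{y_1}=O(\log n).$$

Discard the $k$th crossing, and argue in the same way for $\ell$. The logarithms of the remaining ranks sum to $O(\log n)$. Their exponents lie in an interval of length $O(\log n)$. ■

**Lemma 7.** *A rectangle containing $V$ can be divided recursively by cuts into rectangles with at most five terminals each, so that $T$ crosses every side of every rectangle that arises in a cheap set.*

*Proof.* Call a rectangle of width $W$ *central* if it extends between $W$ and $3W/2$ on each side of the axis. Start with a central rectangle that contains $T$.

Cut a central rectangle vertically by Lemma 6. Each part has width $W'\in[W/3,2W/3]$. By (A) and (B), $T$ has length $O(W')$ in that part between heights $W'$ and $3W'/2$. Some horizontal cut in this range therefore has $O(1)$ crossings. Make this cut, and a similar one below the axis.

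The two outer rectangles have at most five terminals each, by (A). The middle one is central, and we continue with it. The process ends because the widths decrease geometrically. Every side is either uncrossed or part of an earlier cut. ■

### 5.3. The Dynamic Program

*Proof of Theorem 3.* Give the edges of the grid graph arbitrary positive weights. Identify a rectangle with the set of grid vertices inside it, so that there are $O(n^4)$ rectangles. A *state* consists of

- a rectangle $R$,
- a set $X$ of edges leaving $R$ that is cheap on each side, and
- a partition $\pi$ of $X$ that is noncrossing in the cyclic order around $R$.

There are at most $4^{|X|}$ such partitions, so the states can be listed in polynomial time.

A *solution* of a state is an edge set inside $R$ that connects the edges in each block of $\pi$ and connects every terminal in $R$ to an edge of $X$. If $X$ is empty, we require that $R$ contain no terminals, or that it contain them all and they be connected.

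If $R$ has at most five terminals, we find a lightest solution directly. We try each assignment of the terminals to blocks and apply the Dreyfus–Wagner algorithm [4] to each block. This takes $3^{O(\log n)}n^{O(1)}$ time.

For other states, we try every cut of $R$ and every pair of states for the two parts that agree with each other and with $X$. The two partitions determine whether the stored solutions, together with the edges across the cut, form a solution of the given state. We store the lightest one found.

The program runs in polynomial time and returns a connected subgraph containing $V$. By Lemma 7 and planarity, every canonical tree induces valid states throughout some recursive division. So the result is no heavier than any canonical tree. With lengths as weights, it is a Steiner minimal tree.

To test an arbitrary set for fullness, first try each line of its grid graph as the axis. If the set is never spaced, it is not full, by Lemma 4. Otherwise, compute $L(V)$. Then, for each terminal and each pair of grid edges at it, lower the weights of these two edges by $1/3$ and run the program again.

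If $V$ is not full, some canonical tree contains such a pair, and that run returns weight at most $L(V)-2/3$. Conversely, a connected subgraph of that weight must contain both edges and have length $L(V)$. It is then a Steiner minimal tree with a nonleaf terminal. ■

## 6. THE EUCLIDEAN PROBLEM

**Theorem 4.** *For integer coordinates written in binary, deciding whether a terminal set is a Euclidean full set is coNP-hard. Moreover, unless* P = NP, *no polynomial-time algorithm lists a sufficient family for every such Euclidean terminal set.*

Identify the plane with $\mathbb C$. Write $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$ and $\omega=e^{i\pi/3}$. A *topology* is a tree whose leaves are the terminals and whose other vertices have degree 3. A *placement* puts those vertices in the plane, possibly with edges of length zero. Every Steiner minimal tree is a placement of some topology. A placement is *regular* if all edges have positive length and all angles are $120^\circ$.

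Direct the edges, with leaf edges pointing toward the terminals, and regard them as vectors. *Forces* are vectors $f_e$ with $|f_e|\le1$ that form a flow conserved at each Steiner point. Write $f_t$ for the force on the edge into terminal $t$. Summation by parts shows that every placement has length

$$\sum_t\langle f_t,t\rangle+\sum_e\bigl(|e|-\langle f_e,e\rangle\bigr). \tag{2}$$

This is Maxwell's formula [10] with a remainder. The terms of the second sum are nonnegative, and we call them *excesses*. The unit edge directions of a regular placement are forces with no excess, so a regular placement is shortest for its topology.

### 6.1. Scaffolds

A *scaffold of margin $\mu$* is a regular placement $T$ on terminals $x_1,\dots,x_m$, with $m\geq3$, that has two properties. Its edges have length at least $\mu$. Also, every placement on these terminals of length at most $|T|+\mu$ has the topology of $T$ and has leaf edges of length at least $\mu$. In particular, $T$ is a Steiner minimal tree.

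**Lemma 8.** *Let $\rho=\mu/(20m)$. Replace each $x_j$ by a nonempty group of terminals within distance $\rho$ of it. In any placement of length at most $|T|+3m\rho$, each group is separated from the other terminals by one edge, and contracting the groups gives the topology of $T$. The path from any terminal to the first Steiner point of that topology has length at least $\mu-\rho$.*

*Proof.* Choose any representative $y_j$ from each group, and let $P$ be the subtree that spans the representatives. Straightening its paths and moving each $y_j$ to $x_j$ gives length at most $|T|+4m\rho$. So $P$ has the topology of $T$, and its pendant paths have length at least $\mu-\rho$.

Every network on the representatives has length at least $|T|-m\rho$. Hence the edges outside $P$ have total length at most $4m\rho$. Any other terminal of group $j$ is therefore attached to $P$ at a vertex $z$ within distance $5m\rho$ of $y_j$.

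If $z$ were not on the pendant path of $y_j$, replacing that path by the segment $y_jz$ would save at least $\mu-\rho-5m\rho>4m\rho$. This is impossible, so each group is attached entirely to its own pendant path. ■

**Lemma 9.** *For every $m\ge3$, a scaffold with $m$ terminals, coordinates in $\mathbb Q(\omega)$, and margin at least $(400m)^{-m}$ can be constructed in time polynomial in $m$.*

*Proof.* Suppose that two leaves of a regular placement are at distance $\rho$ from a common Steiner point, and use the unit edge directions as forces. If another placement of the same topology gives one of these leaf edges length less than $\rho/20$, then the other has excess at least

$$(\sqrt3-3/2)\rho-\rho/10>\rho/20.$$

So the regular star with three unit edges has margin $1/20$.

Given a scaffold, turn one terminal into a Steiner point with two new leaves at distance $\rho=\mu/(20m)$. By Lemma 8 and the inequality above, the result has margin $\rho/20$. ■

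### 6.2. A Switch

The *switch* $Q$ consists of the three terminals

$$t_1=34\omega+10\omega^2=12+22\sqrt3\,i,\qquad t_2=34\omega+6,\qquad t_3=41\bar\omega.$$

Here $|t_2-t_1|=14$ and $|t_3-t_2|=65$. The corresponding unit vectors are

$$g=\frac{11-5\sqrt3\,i}{14},\qquad g'=\frac{-1-15\sqrt3\,i}{26}.$$

They satisfy $|1-g|=\sqrt{3/7}<2/3$ and $|g-g'|<1$. The angle $t_1t_2t_3$ is about $126^\circ$.

Suppose that an edge carrying force $e^{i\theta}$, with $|\theta|\le20^\circ$, enters a subtree on $Q$. The subtree has an entry Steiner point $s_0$ and a second Steiner point $s_1$ adjacent to two terminals. There are three types. For each we give forces and their contribution to the first sum in (2).

**Type 1:** $s_1$ is adjacent to $t_1,t_2$. Use the forces $e^{i\theta}\omega^2$, $e^{i\theta}$, $e^{i\theta}\bar\omega$ at $t_1,t_2,t_3$. They contribute $91\cos\theta$. At $\theta=0$, the subtree has zero excess exactly when $s_0=0$ and $s_1=34\omega$. This placement is regular and has length 91.

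**Type 2:** $s_1$ is adjacent to $t_2,t_3$. Use the forces $e^{i\theta}-g$, $g-g'$, $g'$. They contribute $79+\langle e^{i\theta},t_1\rangle$, which is also 91 at $\theta=0$. There, the subtree has zero excess exactly when $s_0=t_1$ and $s_1=t_2$. This placement is the path $t_1t_2t_3$, of length 79.

**Type 3:** $s_1$ is adjacent to $t_1,t_3$. We need only $\theta=0$. Use the force 1 at $t_2$, and opposite unit forces along $t_1t_3$ at the other two terminals. They contribute $23+17\sqrt{19}>97$.

Thus types 1 and 2 tie, but their entry points are at different heights. In both types the excess of the subtree at $\theta=0$ is a convex function of $(s_0,s_1)$ with a single zero. So there is a constant $\varepsilon_0>0$ such that excess at most $\varepsilon_0$ puts both Steiner points within $1/10$ of the stated positions.

### 6.3. The Reduction

*Proof of Theorem 4.* Given nonzero integers $z_1,\dots,z_m$, with $m\ge3$, it is NP-complete to decide whether some nonempty index set $I$ has $\sum_{j\in I}z_j=0$.

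Take a scaffold $T$ from Lemma 9, and let $u_j$ be the unit direction of its edge into $x_j$. Put

$$\rho=\frac{\mu}{20m},\qquad r=\frac{\rho}{42\max_j|z_j|},\qquad r_j=r|z_j|.$$

Replace $x_j$ by $x_j+r_ju_jQ$ if $z_j>0$, and by the mirror image $x_j+r_ju_j\overline Q$ otherwise. Using type 1 everywhere gives a regular placement of length $L_0=|T|+91\sum_jr_j<4$.

*Lower bounds.* Consider a placement of length at most $|T|+3m\rho$. By Lemma 8, it has the topology of $T$ with one of the three types at each switch. If some switch has type 3, then (2) at $\theta=0$ gives length at least $L_0+6r$.

Otherwise, let $I$ index the switches of type 2, and let $R=\sum_{j\in I}r_j$. Rotate the forces of $T$ by $\theta$. Summation by parts gives $\sum_j\bar u_jx_j=|T|$. So (2) bounds the length below by $79R+\langle e^{i\theta},S\rangle$, where

$$S=L_0-79R+22\sqrt3\,i\,r\sum_{j\in I}z_j.$$

Take $\theta=\arg S$, whose absolute value is far below $20^\circ$. The bound becomes $79R+|S|$. If $\sum_{j\in I}z_j\ne0$, this is at least $L_0+r^2$.

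*Upper bound.* Suppose that $\sum_{j\in I}z_j=0$. Use the zero-excess placement of type 2 on $I$ and of type 1 elsewhere. We shift the edges of $T$ parallel to themselves so that they reach the entry points.

The *offset* of a line through $z$ with direction $u$ is $\operatorname{Im}(\bar uz)$. Three lines whose unit directions sum to zero are concurrent exactly when their offsets sum to zero. We must change the offset of leaf edge $j$ by $22\sqrt3\,rz_j$ for $j\in I$, and these changes sum to zero. They therefore extend to a conserved flow of offset changes on $T$.

No offset changes by more than $m\rho$, so no Steiner point moves by more than $\mu/10$. All edges keep their directions and have positive length. By (2), the resulting tree has length $L_0$.

*Breaking the tie.* Let $\xi=cr^2/m$ for a sufficiently small constant $c>0$. In every switch, move $t_1$ outward by $\xi$ along its type 1 edge. Then round all terminals to rational points, moving them at most $\xi/10$ in total. Call the result $V$. Its encoding length is polynomial.

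Take any Steiner minimal tree for $V$. Moving its terminals back gives a placement of length $L_0+O(m\xi)$. By the lower bounds, it has no switch of type 3, and its set $I$ of type 2 switches has zero sum. By (2) at $\theta=0$, the Steiner points of switch $j$ are within $r_j/10$ of their zero-excess positions.

If $j\notin I$, the three leaf edges of switch $j$ have positive length. Its terminals are then leaves, since otherwise one of these edges could be deleted. If $j\in I$, the angle $s_0s_1t_3$ exceeds $124^\circ$. A minimal tree has $120^\circ$ angles wherever three edges of positive length meet, so $s_1=t_2$, and $t_2$ is not a leaf. Thus all terminals are leaves exactly when $I$ is empty.

If no nonempty zero-sum set exists, it follows that $V$ is full. Suppose that one exists. By (2), the topology with type 1 everywhere has length at least $L_0+m\xi-\xi/10$ on $V$. In the tree from the upper bound, moving $t_1$ costs $\xi$ at a switch of type 1. At a switch of type 2 it costs at most $|1-g|\xi+O(\xi^2/r)\le2\xi/3$.

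That tree therefore has length at most $L_0+m\xi-\xi/3+\xi/10$, which is smaller. So $I$ is nonempty in every Steiner minimal tree, and $V$ is not full. This proves coNP-hardness.

Finally, suppose that $I$ is not the whole index set, a case that can be checked directly. The terminals $t_3$ of the switches outside $I$ lie in one full component, because by Lemma 8 no terminal lies on the paths between them. The terminals $t_3$ of the switches in $I$ are cut off from it by $t_2$. A sufficient family thus has a member from which $I$ can be read and checked. ■

## 7. CONCLUSIONS

Salowe and Warme distinguished between being a full set and being a full set with respect to the whole input. In the rectilinear metric, this distinction marks the boundary of tractability. The first property can be tested exactly in polynomial time. Listing enough sets with the second property is NP-hard, even if any number of false candidates may be included. In the Euclidean metric, the first property is already hard.

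These are worst-case results. They do not explain the gap in running times on random inputs reported in [18], and they are consistent with the short lists seen in practice. The exponent in Theorem 3 is a large constant that we have not tried to reduce, so a practical exact test remains to be found. The proof of Theorem 4 uses exponentially large coordinates, and we do not know whether Euclidean recognition remains hard on a grid of polynomial size.
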